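# Summing the Perturbation Series of Stochastic Descent

Claude

*Autonomous unpublished manuscript*

#### Abstract

We sum the diagram series for the test loss of stochastic gradient descent (SGD) at a fixed learning rate. Tenka [2020] established this series for learning rates that shrink with the number of updates. Outside that range it can diverge. We attach explicit weights to the same diagrams and prove convergence to the exact expected test loss for every learning rate, training time and batch schedule, on analytic landscapes that need not be convex. For strongly convex samples, the convergence is geometric and uniform in training time and dimension. In that setting we find the best possible rate for any prediction made from derivatives at initialization, and we show that weighted diagrams come arbitrarily close to it. We also give a convergent small-noise expansion that allows data reuse, with a matching lower bound.

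## 1 Introduction

One usually trusts a perturbation series only while its parameter is small. For SGD with learning rate $\eta$ and $T$ updates, Theorem 1 of Tenka [2020] writes the expected test loss as a sum of diagrams built from statistics of the landscape at initialization. Its proof requires $\eta T$ to be small. Theorem 2 of that work shows that, near a minimum, each truncation of the sum has a limit as $T\to\infty$. It does not compare those limits with the test loss.

In this paper we remove the smallness requirement. Suitably weighted, the same diagrams give the exact test loss even after the weights have travelled far. When the dynamics are stable, one error bound serves for all $T$. The body states the results and their consequences, and Appendix B contains the proofs.

### 1.1 Example of summing a divergent diagram series

Let $l_x$ be the loss on datapoint $x$, and let $H$ be the Hessian of the test loss at the initialization $\theta_0$. Put
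$$Q(\theta)=\tfrac12(\theta-\theta_0)^\top H(\theta-\theta_0).$$
Train on the losses $Q+z(l_x-Q)$, and call the resulting expected test loss $F(z)$. We want $F(1)$. The diagrams with $j$ edges add up to the $j$th Taylor coefficient $F_j$ of $F$ at $0$.

**Main Idea** (Informal). The function $F$ is holomorphic near the segment $[0,1]$, on a neighborhood that does not shrink with $T$ when training is stable. A conformal map therefore converts $\sum_jF_j$ into a convergent sum. Its only effect is to multiply each diagram by a number between $0$ and $1$.

**Example 1.** Does the unweighted series give the long-run test loss when every sample is strongly convex? Take $l_x(\theta)=h\theta^2/2-b\theta$. Here $b$ is a fair sign and, independently, $h$ equals $1$ or $9$ with probabilities $3/4$ and $1/4$. Start at the test minimum $\theta_0=0$ and train repeatedly on one datapoint, with any $0<\eta\le1/5$. As $T\to\infty$, the interpolated weight tends to $zb/(3+z(h-3))$. In this limit,
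$$F(z)=\frac{z^2}{8(1-2z/3)^2}+\frac{z^2}{24(1+2z)^2},\qquad F_j=(j-1)\left(\frac{(2/3)^{j-2}}8+\frac{(-2)^{j-2}}{24}\right)\quad(j\ge2).$$
The long-run test loss is $F(1)=61/54$, but the series diverges, however small $\eta$ is.

**Remark 1.** The divergence comes from the pole at $z=-1/2$. Nothing singular happens between $z=0$ and $z=1$, and Corollary 2 recovers $61/54$ from these same coefficients.

### 1.2 Background, notation, and assumptions

Weights lie in $\mathbb R^p$. Vectors carry the Euclidean norm and tensors the multilinear operator norm. The learning rate $\eta>0$ is a scalar; a positive definite matrix rate reduces to this case by a linear change of coordinates.

The test loss is $l=\mathbb E_xl_x$, and $l_1,\dots,l_N$ are i.i.d. training losses. A *cell* is a pair $(t,i)$ with $0\le t<T$ and $1\le i\le B$, where $B$ is the batch size. A *schedule* assigns a training index $n(t,i)$ to each cell. It may be random, but it is independent of the data. A *one-pass* schedule never repeats an index, and the *full-batch* schedule uses all $N$ indices at every step. We write $\bar l_t=B^{-1}\sum_il_{n(t,i)}$.

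We expand around a *reference loss* $q$, which is either $Q$ (the *frozen* case) or $l$ (the *moving* case). Define
$$f_t^z=q+z(\bar l_t-q),\qquad \theta^z_{t+1}=\theta^z_t-\eta\nabla f^z_t(\theta^z_t),\qquad\theta_0^z=\theta_0 .$$
Then $\theta_t=\theta^1_t$ is SGD, and $\varphi_t=\theta^0_t$ is a deterministic *reference path*. We predict $\mathbb E\,s(\theta_T)$ for an *observable* $s$, such as $s=l$. We use two assumptions, each for all datapoints and all realizations of the schedule.

**(A1) Analyticity.** A convex set $\Omega\subset\mathbb R^p$ contains $\theta^z_t$ for all $z\in[0,1]$ and $t\le T$. The functions $l_x,q,s$ extend holomorphically to $\Omega_\rho=\{\theta\in\mathbb C^p:\operatorname{dist}(\theta,\Omega)<\rho\}$. There, for positive constants $L,\sigma,M$,
$$\|\nabla^2l_x\|,\ \|\nabla^2q\|\le L,\qquad|\nabla(l_x-q)|\le\sigma,\qquad|s-s(\theta_0)|\le M .$$

**(A2) Stability.** There are $A\ge1$ and $0<\mu\le1/\eta$ such that, for $z\in[0,1]$ and $u<t\le T$, the matrices
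$$K^z_{t,u}=\big(I-\eta\nabla^2f^z_{t-1}(\theta^z_{t-1})\big)\cdots\big(I-\eta\nabla^2f^z_{u+1}(\theta^z_{u+1})\big)$$
obey $\|K^z_{t,u}\|\le A(1-\eta\mu)^{t-u-1}$. An empty product is $I$.

At finite $T$, (A1) implies (A2) with $\mu=1/(2\eta T)$ and $A=2(1+\eta L)^T$. Thus (A2) is a restriction only when we ask for constants independent of $T$. Our bounds depend on the numbers
$$\kappa=\max\{1,AL/\mu\},\qquad\nu=\frac{A\sigma}{\mu\rho},\qquad\chi=\kappa\nu .$$
We do not assume that any of them is small.

### 1.3 Related work

The diagrams and their frozen re-summation are due to Tenka [2020]. Rooted-tree series go back to Butcher [1963] in numerical analysis, and Cattaneo and Shigida [2025] apply them to descent with momentum. Veiga et al. [2024] compute a leading noise correction around gradient flow, which is the continuous-time counterpart of our first moving correction.

Several lines of work control SGD for all time at a fixed order in $\eta$. Feng et al. [2020] obtain weak error $O(\eta^2)$ for independent batches, under a convexity hypothesis close to that of our Corollary 2; see also Bréhier et al. [2024]. Dieuleveut et al. [2020] expand the stationary bias, and Li et al. [2026] give two terms with remainder $O(\eta^{5/2})$. Emmanouilidis et al. [2026] obtain bias $O(\eta^3)$ by extrapolating a perturbed reshuffling scheme. At fixed $\eta$, each of these results leaves a fixed error. For linear recursions, Huo et al. [2023] give a convergent bias series at small step sizes. Our errors tend to zero at fixed $\eta$, for nonlinear dynamics with arbitrary data reuse. In exchange, we assume analyticity and locally bounded noise.

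The summation device is classical. Summing a power series beyond its disc goes back to Euler and Mittag-Leffler [Hardy, 1949]. Sundman [1912] mapped a strip to a disc to obtain globally convergent series for the three-body problem. Barvinok [2016] uses Taylor data along a zero-free neighborhood of $[0,1]$, and Liao [2003] expands in a homotopy from a solvable model. Trefethen [2020] quantifies the loss of accuracy in continuation along a strip. Counting coincidences among samples is the mechanism behind the expansions of von Mises [1947]. Our contribution is a domain of holomorphy for SGD that is uniform in time, dimension and schedule, together with the convergence and optimality theorems built on it.

## 2 Theory, for every learning rate and schedule

A *tree* is a finite rooted tree with ordered children, in which each non-root node is either *marked* or *plain*. Every plain node has at least two children. The tree's *order* is its number of marked nodes. An *embedding* gives the root the time $T$, and gives each other node $v$ a cell $(t_v,i_v)$ whose time is strictly earlier than its parent's.

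The *value* of an embedded tree is the contraction of the following tensors, where $c$ counts a node's children.

- **Root rule:** insert $\nabla^cs(\varphi_T)/c!$.
- **Marked rule:** insert $\nabla^{c+1}(l_{n(t_v,i_v)}-q)(\varphi_{t_v})/c!$.
- **Plain rule:** insert $\nabla^{c+1}q(\varphi_{t_v})/c!$.
- **Edge rule:** between a parent at time $t$ and a child at time $u$, insert $-(\eta/B)K^0_{t,u}$.

Let $F_j$ be the sum of the expected values of all embedded trees of order $j$. This sum is finite. Sorting its terms according to which marked nodes read the same training point gives *diagrams*, that is, trees with a partition of their marked nodes. For deterministic $s$, the expectation over data factors across the parts.

In the frozen case, $\varphi_t=\theta_0$ and plain nodes vanish, so the order is the number of edges. A marked node with one child also vanishes if it is alone in its part, because $\nabla^2(l-Q)(\theta_0)=0$. What remains are Tenka's re-summed irreducible diagrams. We write them with ordered trees and moments, in place of automorphism factors and cumulants. Our proofs use only the definitions given here.

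### 2.1 Main results

For $\alpha>0$, set $\gamma=\frac12e^{-1/\alpha}$. Let $X_1,X_2,\dots$ be i.i.d. with $\mathbb P(X_1=i)=\alpha(1-2\gamma)^i/i$ for $i\ge1$. Our weights are
$$\omega_{d,j}=\mathbb P(X_1+\dots+X_j\le d).$$
They vanish for $j>d$. For fixed $j$ and $\alpha$, they increase to $1$ as $d\to\infty$.

**Theorem 1** (Summation at a Fixed Learning Rate). *Assume (A1) and (A2), with either reference, and let $\alpha\le1/(8\chi)$. For every $d\ge0$,*
$$\Big|\mathbb E\,s(\theta_T)-\sum_{j=0}^d\omega_{d,j}F_j\Big|\le\frac M\gamma\,e^{-\gamma d}.$$
*If $\chi<1/4$, the unweighted series $\sum_jF_j$ also converges absolutely to $\mathbb E\,s(\theta_T)$. The observable may depend on the training data.*

We next ask whether another method could make better use of the same local information. Fix $0<\mu<L$, positive $\rho,R$, and $0<\eta\le2/(L+\mu)$. Let $\mathcal C$ be the class of landscapes, in any dimension, such that for every $x$:

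- $l_x$ is holomorphic on the tube $\{|\operatorname{Im}\theta|<\rho\}$, with $\|\nabla^2l_x\|\le L$ there;
- $\nabla^2l_x\succeq\mu I$ on $\mathbb R^p$, and $|\nabla l_x(\theta_0)|\le\mu R$.

On this class SGD stays within distance $R$ of $\theta_0$. An *$m$-jet predictor* is an arbitrary function of $T$, of the schedule's law, and of the joint law of $(\nabla^cl_x(\theta_0))_{0\le c\le m}$. Let $\mathcal E_m$ be the infimum, over such predictors, of the worst-case error in predicting $\mathbb E\,l(\theta_T)$. The worst case ranges over $\mathcal C$, all $T$, and all schedules.

**Theorem 2** (The Exact Rate of Prediction from Initialization).
$$\lim_{m\to\infty}\mathcal E_m^{1/m}=\tau:=\tanh\frac{\pi R}{4\rho}.$$
*For every $\tau'>\tau$, a weighted sum of frozen diagrams with $O(m)$ edges and node degrees at most $m$ has worst-case error $O(\tau'^{\,m})$. Its weights and the implied constants depend only on $\mu,L,\rho,R,\tau'$.*

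Our third theorem shows that convergence is faster when no single training point has much influence. For $u<t$, put $p_t(u,i)=(\eta\mu/B)(1-\eta\mu)^{t-u-1}$. For each $t$, these numbers sum to at most $1$. A schedule has *collision rate* $\varepsilon$ if, for every $t\le T$ and every set $S$ of cells, almost surely
$$\sum_{u<t}\sum_ip_t(u,i)\,\mathbb P\big(n(u,i)\in n(S)\ \big|\ n|_S\big)\le\varepsilon|S|.$$
Appendix A verifies these rates:

| Schedule | Collision rate |
|---|---|
| One pass | $\eta\mu/B$ |
| Full batch | $1/N$ |
| Sampling with replacement | $\eta\mu/B+1/N$ |
| Epochs, each in any order | $2\eta\mu/B+1/N$ |

**Theorem 3** (A Convergent Small-Noise Expansion). *Assume (A1) and (A2) with $q=l$, a deterministic observable, and collision rate $\varepsilon$. There are constants $C,D$ and weights $a_{k,j}\in[0,1]$, all depending only on $\chi$, with $a_{k,j}=1$ for $j\le2k$, such that for **every** $k\ge1$,*
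$$\Big|\mathbb E\,s(\theta_T)-\sum_{j\le Dk}a_{k,j}F_j\Big|\le M\min\{\tfrac12,\ Ck\varepsilon\}^k .$$

*Conversely, let $k\ge2$, $N\ge1$ and $0<\eta\le1$. There are two one-dimensional landscapes with the following properties. Both satisfy the assumptions for all $T$, with $s=l$, $\chi\le108$ and $M\le27$. They have the same reference path, along which their derivatives of order below $2k$ have the same law. Under the full-batch schedule, their limiting expected test losses differ by at least $(\min\{1,k/N\}/60)^k$.*

Thus the best worst-case error obtainable from $m$ derivatives along the moving path is
$$\exp\big[-\Theta\big(m\log(2+1/(m\varepsilon))\big)\big].$$
One sequence of weights, chosen without knowledge of $\varepsilon$, achieves it at all large orders. There is no order at which one must stop summing.

### 2.2 Insights from the summed series

#### 2.2.1 Diagrams at initialization give the test loss at every learning rate

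**Corollary 1** (Universal Weights). *Suppose every bounded subset of $\mathbb R^p$ has a complex neighborhood on which all the $l_x$ are holomorphic and uniformly bounded. Take $q=Q$, $s=l$ and $\alpha=1/\log\log d$. For every $\eta$, $T$ and schedule, as $d\to\infty$,*
$$\mathbb E\,l(\theta_T)=\sum_{j\le d}\omega_{d,j}F_j+O\big(e^{-d/(2\log d)}\log d\big).$$
*The same holds for the training loss and the generalization gap. For fixed $T$ and small enough $\eta$, the weights may be omitted.*

The last sentence recovers Tenka's Theorem 1, with diagrams grouped by number of edges. The hypothesis covers tanh networks with cross-entropy loss on bounded data. The weights do not depend on the problem, although the implied constant does.

#### 2.2.2 The long-time limit commutes with the weighted sum

**Corollary 2** (Uniformity in Time). *Let $\Omega$ be the closed ball of radius $R$ about $\theta_0$. Suppose that $|\nabla l_x(\theta_0)|\le\mu R$, that $\nabla^2l_x\succeq\mu I$ on $\Omega$, and that $l_x$ is holomorphic on $\Omega_\rho$ with $\|\nabla^2l_x\|\le L$. Let $\eta\le2/(L+\mu)$ and $s=l$. Then Theorems 1 and 3 apply, for all $T$ and all schedules, with*
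$$\chi=4(L/\mu)^2(1+R/\rho),\qquad M=2L(R+\rho)^2 .$$
*For one-pass and full-batch schedules, each $F_j$ and $\mathbb E\,l(\theta_T)$ converge as $T\to\infty$, and the limits obey the same bounds.*

So the long-time limits of the diagrams sum to the true long-run loss. The initialization need not be near a minimum.

#### 2.2.3 Fresh data can replace strong convexity of the samples

**Corollary 3** (Convex Samples). *Suppose each $l_x$ is convex on $\mathbb R^p$ and holomorphic on $\{|\operatorname{Im}\theta|<\rho\}$, with $\|\nabla^2l_x\|\le L$ there and $|\nabla l_x(\theta_0)|\le G$. Suppose that $l$ is $\mu$-strongly convex and $\eta\le1/L$. Take $q=Q$ and $s=l$. There are weights $\omega'_{d,j}\in[0,1]$, depending only on $\mu,L,\rho,G$, such that one-pass SGD satisfies*
$$\sup_T\Big|\mathbb E\,l(\theta_T)-\sum_{j\le d}\omega'_{d,j}F_j\Big|=O\big((\log d)^{-1/3}\big).$$

This allows sample Hessians of rank one, as in unregularized least squares.

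#### 2.2.4 Overfitting and minibatch noise add

Fix $\theta_0,\eta,T$, and let $\varphi$ be descent on the test loss. Write $\mathcal X=\mathbb E\,l(\theta_T)-l(\varphi_T)$. We compare batches of size $B$ drawn with replacement from $N$ points, full-batch descent on $N$ points, and one-pass SGD with fresh batches of size $B$.

**Corollary 4** (Additivity). *Under the hypotheses of Corollary 2, uniformly in $T$, $\eta$ and the dimension,*
$$\mathcal X_{\rm replacement}=\mathcal X_{\rm full\ batch}+\mathcal X_{\rm one\ pass}+O\big((\eta\mu/B+1/N)^2\big).$$

Zou et al. [2022] split the least-squares risk of multi-pass SGD into a full-batch term and a fluctuation term. Corollary 4 gives such a splitting for nonlinear dynamics and identifies the second term with the one-pass excess.

## 3 Applying the theory

### 3.1 Worked cases

#### 3.1.1 Distance from initialization has an exponential cost

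By Theorem 2, each further decimal digit of accuracy asymptotically costs $\log10/\log(1/\tau)$ further derivatives. This is about $5.5$ when $R=\rho$, about $27$ when $R=2\rho$, and about $620$ when $R=4\rho$. The cost grows like $e^{\pi R/(2\rho)}$ and does not depend on the condition number.

#### 3.1.2 With data reuse, convex samples are not enough

Take $l_x(\theta)=h\theta^2/2-b\theta$, with $h\in\{0,2\}$ and $b\in\{\pm1\}$ independent and uniform. Let $\theta_0=0$ and $\eta\le1/2$. This landscape satisfies the hypotheses of Corollary 3, but we now use the full-batch schedule. With probability $2^{-N}$ every sampled $h$ vanishes, so
$$\mathbb E\,l(\theta_T)\ge2^{-N}(\eta T)^2/(2N).$$
Writing bars for sample means, we also have
$$\theta^z_{t+1}=\big(1-\eta-\eta z(\bar h-1)\big)\theta^z_t+\eta z\bar b .$$
Hence $|\theta^z_t|\le1$ for $|z|\le1/2$, and Cauchy's estimate gives $|F_j|\le2^j$ for all $T$. Every finite combination of the $F_j$ with $T$-independent weights is therefore bounded, while the test loss is not. So Corollary 3 cannot extend to all schedules, and the strong convexity in Corollary 2 cannot be moved from the samples to their mean.

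### 3.2 Conclusion

We showed that **the diagram series can be summed at every learning rate**, and that **stability makes the sum converge uniformly in time**. For strongly convex samples, **no method that uses the same derivatives has a better exponential rate**.

These results concern accuracy, and they do not give an efficient algorithm. The number of edges our bounds require is exponential in $\chi$, and without stability $\chi$ may grow exponentially with $\eta T$. Unbounded gradient noise and non-analytic activations lie outside our hypotheses.

## Broader impacts

This work is theoretical. Its lower bounds limit the worst-case accuracy of training forecasts that rely only on derivatives measured at initialization.

## Organization of the appendices

Appendix A computes the weights and the collision rates. Appendix B proves the theorems and corollaries, then poses two questions.

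## A How to calculate weights and collision rates

The probabilities $\alpha(1-2\gamma)^i/i$ sum to $-\alpha\log(2\gamma)=1$. Conditioning on $X_1$ gives
$$\omega_{d,0}=1,\qquad\omega_{d,j}=\sum_{i=1}^d\frac{\alpha(1-2\gamma)^i}{i}\,\omega_{d-i,j-1}.$$

For collision rates, it suffices that in every realization of the schedule, the cells reading any one index have total $p_t$-mass at most $\varepsilon$. This gives $\eta\mu/B$ for one pass and $1/N$ for full batches.

Suppose each epoch has $N/B$ steps and uses each index once. An index's uses in the two latest epochs have mass at most $\eta\mu/B$ each. Its earlier uses are separated from time $t$ by at least $1,2,\dots$ whole epochs. Its total mass is thus at most
$$\frac{\eta\mu}B\Big(2+\sum_{r\ge1}e^{-r\eta\mu N/B}\Big)\le\frac{2\eta\mu}B+\frac1N .$$

When indices are i.i.d. uniform, the cells of $S$ have mass at most $|S|\eta\mu/B$. Any other cell reads an index in $n(S)$ with conditional probability at most $|S|/N$. This gives the remaining entry of the table.

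## B Proofs and future topics

The order-zero term always has weight $1$, so we may subtract $s(\theta_0)$ and assume $|s|\le M$ on $\Omega_\rho$. We write $U_h=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<h\}$.

### B.1 A key lemma on complex interpolation

**Key Lemma.** *Assume (A1) and (A2), and let $h=1/(4\chi)$. For $z\in U_h$, every $\theta^z_t$ with $t\le T$ is well defined, lies in $\Omega_\rho$, and is holomorphic in $z$. Hence $F(z)=\mathbb E\,s(\theta_T^z)$ is holomorphic on $U_h$, with $|F|\le M$.*

*Proof.* Fix the data and the schedule. Write $z=y+\zeta$ with $y\in[0,1]$ and $|\zeta|<h$. Put $\Delta_t=\theta^z_t-\theta^y_t$ and $r=\rho/(2\kappa)<\rho$. We show by induction that $|\Delta_t|\le r$, starting from $\Delta_0=0$.

Suppose the bound holds for all $u<t$. Subtracting the two recursions gives
$$\Delta_{u+1}=\big(I-\eta\nabla^2f^y_u(\theta^y_u)\big)\Delta_u-\eta\big(E_u+\zeta\,\nabla(\bar l_u-q)(\theta^z_u)\big),$$
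where
$$E_u=\int_0^1\big(\nabla^2f^y_u(\theta^y_u+a\Delta_u)-\nabla^2f^y_u(\theta^y_u)\big)\Delta_u\,da .$$
The function $f^y_u$ is a convex combination of $q$ and sample losses. Its Hessian therefore has norm at most $L$ on the complex ball of radius $\rho$ about $\theta^y_u$. By Schwarz's lemma on complex lines, the Hessian difference in the integrand has norm at most $2La|\Delta_u|/\rho$. So $|E_u|\le Lr^2/\rho$.

Solving the linear recursion and applying (A2) at the real parameter $y$, we get
$$|\Delta_t|\le\eta\sum_{u<t}\|K^y_{t,u}\|\Big(\frac{Lr^2}\rho+h\sigma\Big)\le\frac{\kappa r^2}\rho+h\nu\rho=\frac r2+\frac r2 .$$
This closes the induction.

All iterates thus stay in $\Omega_\rho$ for every $z\in U_h$. They are holomorphic in $z$, being compositions of holomorphic maps. Finally $|s(\theta^z_T)|\le M$. By Cauchy's formula and Fubini's theorem, taking expectations preserves holomorphy and commutes with taking Taylor coefficients. ∎

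### B.2 From interpolation to weighted diagrams

**Lemma 1.** *The $j$th Taylor coefficient of $F$ at $0$ is $F_j$.*

*Proof.* Put $\delta_t=\theta^z_t-\varphi_t$, which vanishes at $z=0$. Expand each update about $\varphi_u$ and solve for the part that is linear in $\delta$ and free of $z$. For small $z$,
$$\delta_t=-\frac\eta B\sum_{u<t}\sum_iK^0_{t,u}\Big[\sum_{c\ge2}\frac{\nabla^{c+1}q(\varphi_u)}{c!}[\delta_u^{\otimes c}]+z\sum_{c\ge0}\frac{\nabla^{c+1}(l_{n(u,i)}-q)(\varphi_u)}{c!}[\delta_u^{\otimes c}]\Big].$$
Substitute this identity repeatedly into $s(\theta^z_T)=\sum_c\nabla^cs(\varphi_T)[\delta_T^{\otimes c}]/c!$. Each substitution chooses an earlier cell, a node type, and $c$ ordered children. Times decrease strictly, so the process terminates. It produces each embedded tree exactly once, with one factor of $z$ for each marked node.

All leaves of a tree of order $j\ge1$ are marked, and plain nodes have at least two children. So there are at most $j-1$ plain nodes and at most $2j-1$ edges. Each coefficient is therefore a finite sum, and taking expectations gives $F_j$. ∎

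The next lemma is the classical method of summation by conformal mapping.

**Lemma 2.** *Let $\psi$ be holomorphic near the disc $|w|\le\beta$, with nonnegative Taylor coefficients and $\psi(0)=0$. Suppose $\psi(w_*)=1$, where $0<w_*<\beta$. Let $Y_1,Y_2,\dots$ be i.i.d. with $\mathbb E\,u^{Y_1}=\psi(w_*u)$. Let $f$ be a scalar or matrix function that is holomorphic near the image of the disc and has norm at most $M$ on that image. Write $f_j$ for its Taylor coefficients at $0$. Then*
$$\Big\|f(1)-\sum_{j\le d}\mathbb P(Y_1+\dots+Y_j\le d)\,f_j\Big\|\le M\,\frac{(w_*/\beta)^{d+1}}{1-w_*/\beta}.$$

*Proof.* Write $f(\psi(w))=\sum_ib_iw^i$. Cauchy's estimate gives $\|b_i\|\le M\beta^{-i}$. So $\sum_{i\le d}b_iw_*^i$ approximates $f(1)$ within the stated error. The coefficient of $u^i$ in $\psi(w_*u)^j$ is $\mathbb P(Y_1+\dots+Y_j=i)$. Hence $b_iw_*^i=\sum_jf_j\,\mathbb P(Y_1+\dots+Y_j=i)$, and we sum over $i\le d$. ∎

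### B.3 Theorems 1 and 2

*Proof of Theorem 1.* Take $\psi(w)=-\alpha\log(1-w)$, $\beta=1-\gamma$ and $w_*=1-2\gamma$. Then $\psi(w_*)=1$, and $Y_1$ has the law of $X_1$. For $|w|\le\beta$, we have $\gamma\le|1-w|\le2$ and $\operatorname{Re}(1-w)>0$. Therefore
$$-\alpha\log2\le\operatorname{Re}\psi(w)\le1+\alpha\log2,\qquad|\operatorname{Im}\psi(w)|\le\alpha\pi/2 .$$
Since $(\log2)^2+\pi^2/4<4$, the image of the disc lies in $U_{2\alpha}$. Also $w_*/\beta\le1-\gamma$. By Lemma 2, every bounded holomorphic $f$ on $U_{2\alpha}$ satisfies
$$\Big|f(1)-\sum_{j\le d}\omega_{d,j}f_j\Big|\le\gamma^{-1}e^{-\gamma d}\sup_{U_{2\alpha}}|f| .\tag{1}$$
The Key Lemma and Lemma 1 let us take $f=F$. They also give $|F_j|\le M(4\chi)^j$, and when $\chi<1/4$ the disc of holomorphy contains $z=1$. No step required $s$ to be independent of the data. ∎

**Lemma 3.** *Under the hypotheses of Corollary 2, both references satisfy (A1) and (A2), with $A=1$ and the stated $\chi$ and $M$.*

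*Proof.* For $z\in[0,1]$, we have $\mu I\preceq\nabla^2f^z_t\preceq LI$ on $\Omega$. Since $\eta\le2/(L+\mu)$, it follows that $\|I-\eta\nabla^2f^z_t\|\le1-\eta\mu$ there. Each update moves $\theta_0$ by at most $\eta\mu R$, so it maps $\Omega$ into itself. This proves (A2).

On $\Omega_\rho$, integrating the Hessian bounds from $\theta_0$ gives
$$|\nabla(l_x-q)|\le2\mu R+2L(R+\rho)\le4L(R+\rho),\qquad|l-l(\theta_0)|\le2L(R+\rho)^2 .$$
So we may take $\kappa=L/\mu$ and $\nu=4(L/\mu)(1+R/\rho)$. ∎

*Proof of Theorem 2, upper bound.* We use two sets of weights. Weights on node degrees replace the landscape by a polynomial one. Weights on edge counts then sum the polynomial landscape's series. All constants below depend only on $\mu,L,\rho,R,\tau'$.

Choose $\beta\in(\tau,1)$ with $\tau/\beta\le\tau'$, and put
$$\psi(w)=\frac{4\rho}{\pi R}\operatorname{artanh}w .$$
This function has nonnegative coefficients, and $\psi(\tau)=1$. On the open unit disc, $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$. By compactness, there is $r>0$ such that $R|\operatorname{Im}\psi(w)|+r|\psi(w)|<\rho$ for $|w|\le\beta$.

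Let $V$ be the complex $r$-neighborhood of the real ball $\{|v|\le R\}$. For $v\in V$ and $|w|\le\beta$, the point $\theta_0+\psi(w)v$ lies in the tube.

Let the $Y_i$ be as in Lemma 2 with $w_*=\tau$. For $m\ge2$, put $\pi_0=\pi_1=1$ and
$$\pi_c=\mathbb P(Y_1+\dots+Y_{c-2}\le m-2)\qquad(c\ge2).$$
Then $\pi_2=1$, and $\pi_c=0$ for $c>m$. Define
$$\tilde l_x(\theta_0+v)=\sum_{c\le m}\frac{\pi_c}{c!}\nabla^cl_x(\theta_0)[v^{\otimes c}].$$
Apply Lemma 2 to $f(y)=\nabla^2l_x(\theta_0+yv)$, with $d=m-2$. The weighted sum there is exactly $\nabla^2\tilde l_x(\theta_0+v)$. Hence
$$\|\nabla^2\tilde l_x-\nabla^2l_x\|\le e_m:=\frac{L(\tau/\beta)^{m-1}}{1-\tau/\beta}\qquad\text{on }\theta_0+V .$$
Values and gradients agree at $\theta_0$, and $V$ is convex. So on $\theta_0+V$ the gradients differ by at most $(R+r)e_m$ and the values by at most $(R+r)^2e_m$.

For large $m$, we have $e_m\le\mu/2$ and $\tilde R:=\mu R/(\mu-e_m)\le R+r/2$. The landscape $\tilde l_x$ then satisfies Lemma 3 with parameters $\mu-e_m$, $L+e_m$, $\tilde R$ and $r/2$. The sum of the first two is still $L+\mu$, so the same $\eta$ is allowed. Its constants $\chi$ and $M$ are bounded independently of $m$.

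Run SGD on both landscapes with the same data and schedule. Both runs stay within $R+r/2$ of $\theta_0$. The original updates are $(1-\eta\mu)$-Lipschitz, so
$$|\theta_{t+1}-\tilde\theta_{t+1}|\le(1-\eta\mu)|\theta_t-\tilde\theta_t|+\eta(R+r)e_m .$$
Thus $|\theta_T-\tilde\theta_T|\le(R+r)e_m/\mu$. Since $|\nabla l|\le\mu R+L(R+r)$ in this region, the two expected test losses differ by $O(e_m)$.

By Theorem 1, with a fixed $\alpha$ and $d$ a large enough multiple of $m$, the weighted frozen series of $\tilde l_x$ approximates its own expected test loss within $O(e_m)$. Because $\pi_2=1$, the two landscapes have the same $Q$ and the same edge factors. This series is therefore the original landscape's series, with each diagram multiplied by
$$\omega_{d,\,\#\text{edges}}\prod_{\text{nodes }v}\pi_{\deg v}.$$
It is an $m$-jet predictor with error $O(\tau'^{\,m})$. ∎

*Proof of Theorem 2, lower bound.* Work in one dimension, without noise, with $\theta_0=0$. Put
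$$a=\min\{\mu,L-\mu\},\qquad u(\theta)=\Big(\tanh\frac{\pi\theta}{4\rho}\Big)^{2\lfloor m/2\rfloor},\qquad W(\theta)=\int_0^\theta(\theta-v)u(v)\,dv .$$
We have $|u|\le1$ on the tube, and $u,W\ge0$ on $\mathbb R$. So the two losses
$$\tfrac\mu2(\theta-R)^2\qquad\text{and}\qquad\tfrac\mu2(\theta-R)^2+aW(\theta)$$
belong to $\mathcal C$. Their derivatives at $0$ agree through order $m$, so an $m$-jet predictor gives them the same prediction at each $T$.

As $T\to\infty$, each test loss tends to its minimum value. The first minimum is $0$. To bound the second, fix $0<\delta<R/2$. For $\theta\le R-\delta$, the quadratic term is at least $\mu\delta^2/2$. For $\theta\ge R-\delta$, we have $W(\theta)\ge\delta^2u(R-2\delta)/2$. Any predictor errs by at least half the gap on one of the two landscapes, so
$$\mathcal E_m\ge\frac{a\delta^2}4\Big(\tanh\frac{\pi(R-2\delta)}{4\rho}\Big)^m .$$
Take $m$th roots, let $m\to\infty$, and then let $\delta\to0$. ∎

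### B.4 Theorem 3

**Lemma 4** (Counting Collisions). *Under the hypotheses of Theorem 3, $F_1=0$ and, for $j\ge1$,*
$$|F_j|\le M(10^3\chi)^j\min\{1,j\varepsilon\}^{\lceil j/2\rceil}.$$

*Proof.* Suppose a holomorphic map $g$ has norm at most $b$ on a complex ball of radius $\rho$. Cauchy's estimate on a polydisc with $c$ radii approaching $\rho/c$ gives, at the center,
$$\|\nabla^cg\|/c!\le b\,c^c/(c!\,\rho^c)\le b\,(e/\rho)^c .$$
Apply this to $s$, to $\nabla(l_x-l)$, and to $\nabla l-\nabla l(\varphi_t)$. A root, marked or plain node with $c$ children then has norm at most $(e/\rho)^c$ times $M$, $\sigma$ or $L\rho$, respectively. By (A2), each edge factor has norm at most $(A/\mu)p_t(u,i)$.

Assign each factor $e/\rho$ to the corresponding child. A marked node now contributes $e\nu$, and a plain node at most $e\kappa$. There are at most $j-1$ plain nodes. So an embedded tree of order $j$ has absolute value at most
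$$M(e^2\chi)^j\prod_{v\ne\text{root}}p_{t_{\text{parent}(v)}}(t_v,i_v).\tag{2}$$

Condition on the schedule. If some training index is read by exactly one marked node, the expected value vanishes. Indeed, the value is linear in that node's tensor, which is centered and independent of the others. In particular $F_1=0$.

Now fix a tree and list its nodes with parents before children. Call a marked node a *repeat* if an earlier marked node reads the same index. Every surviving term has at least $\lceil j/2\rceil$ repeats.

The product in (2) is the probability of the embedding under the following experiment. Independently of the schedule, draw each node's cell from $p_t$, where $t$ is its parent's time, and abort with the leftover probability. Condition on the cells drawn so far and on the indices of the earlier marked nodes. By the definition of collision rate, the next marked node is a repeat with probability at most $j\varepsilon$.

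A union bound over sets of $\lceil j/2\rceil$ marked nodes shows that the experiment finishes with that many repeats with probability at most $2^j\min\{1,j\varepsilon\}^{\lceil j/2\rceil}$.

Finally, there are at most $4^n$ ordered trees with $n$ edges, each with at most $2^n$ markings. So there are at most $\sum_{n\le2j-1}8^n\le64^j$ trees of order $j$. Since $128e^2<10^3$, the lemma follows. ∎

*Proof of Theorem 3, upper bound.* We first obtain error $M2^{-k}$ without altering the low-order terms. Put $h=\min\{1,1/(4\chi)\}$ and $\alpha=h/2$. The function
$$g(z)=z^{-2k}\Big(F(z)-\sum_{j<2k}F_jz^j\Big)$$
is holomorphic on $U_h$. Since $|F_j|\le Mh^{-j}$, at points of $U_h$ with $|z|\ge h/2$ we have
$$|g(z)|\le M(2/h)^{2k}\Big(1+\sum_{j\ge0}2^{-j}\Big)=3M(2/h)^{2k}.$$
The maximum principle extends this bound to $|z|<h/2$.

Let $D_0=\lceil\gamma^{-1}\log(24/(\gamma h^2))\rceil$ and $D=D_0+2$. Define the weights $a_{k,j}$ by
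$$S_k=\sum_{j\le Dk}a_{k,j}F_j:=\sum_{j<2k}F_j+\sum_{j=0}^{D_0k}\omega_{D_0k,\,j}\,F_{2k+j}.$$
Applying (1) to $g$ gives, for every $k\ge1$,
$$|F(1)-S_k|\le\frac{3M}\gamma\Big(\frac4{h^2}\Big)^k\Big(\frac{\gamma h^2}{24}\Big)^k\le M2^{-k}.\tag{3}$$

We now improve (3) when $k\varepsilon$ is small, by comparing $S_k$ with a later approximation. Put $b=10^6\chi^2\varepsilon$, $\lambda=4ebD$ and $C=4\lambda/\varepsilon$. Then $C$ depends only on $\chi$. If $Ck\varepsilon\ge1/2$, then (3) is the claim.

Otherwise $k\lambda<1$. So $k'=\lfloor1/\lambda\rfloor$ satisfies $k'\ge k$ and $k'\ge1/(2\lambda)$. Lemma 4 gives $|F_j|\le M(bj)^{j/2}$. For $j+1\le Dk'$, consecutive bounds have ratio at most $\sqrt{eb(j+1)}\le1/2$. The weights of $S_k$ and $S_{k'}$ lie in $[0,1]$ and agree below order $2k$. Therefore
$$|S_{k'}-S_k|\le\sum_{j=2k}^{Dk'}|F_j|\le2M(2bk)^k\le M(k\lambda)^k .$$
By (3) and the inequality $e^{-x}\le k!/x^k$,
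$$|F(1)-S_{k'}|\le M2^{-k'}\le Me^{-1/(3\lambda)}\le M(3k\lambda)^k .$$
The two errors total at most $M(4k\lambda)^k=M(Ck\varepsilon)^k$. ∎

*Proof of Theorem 3, lower bound.* Let $x$ be a fair sign, $\theta_0=0$ and $l_x(\theta)=l(\theta)-x\theta$. In the first landscape, $l(\theta)=\theta^2/2$. In the second,
$$l(0)=l'(0)=0,\qquad l''=1-u/2,\qquad u(\theta)=\tanh(\pi\theta/4)^{2k-2}.$$
Both satisfy Lemma 3 with $\mu=1/2$, $L=3/2$, $R=2$ and $\rho=1$, which gives $\chi=108$ and $M=27$. Both reference paths stay at $0$, where the derivatives of order below $2k$ agree.

Let $y$ be the mean of the $N$ training signs. Full-batch descent converges to the solution $\vartheta(y)$ of $l'(\theta)=y$. Since $l$ is even, the limiting test loss is
$$l(\vartheta(y))=\int_0^{|y|}\frac{v\,dv}{l''(\vartheta(v))}.$$
In the first landscape this equals $y^2/2$.

In the second, $\vartheta(v)\ge v$ and $\tanh(\pi v/4)\ge v/2$ for $0\le v\le1$. So $1/l''(\vartheta(v))\ge1+\frac12(v/2)^{2k-2}$. The second limit thus exceeds the first by at least $4^{-k}y^{2k}/k\ge8^{-k}y^{2k}$.

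All terms in the expansion of $\mathbb E\,y^{2k}$ are nonnegative. For $k\le N$, keep those in which $k$ distinct indices each appear twice:
$$\mathbb E\,y^{2k}\ge\frac{(2k-1)!!\;N(N-1)\cdots(N-k+1)}{N^{2k}}\ge\Big(\frac k{e^2N}\Big)^k .$$
Here we used $(2k-1)!!\ge k!\ge(k/e)^k$ and $N(N-1)\cdots(N-k+1)\ge(N!)^{k/N}\ge(N/e)^k$. For $k>N$, Jensen's inequality gives $\mathbb E\,y^{2k}\ge(\mathbb E\,y^{2N})^{k/N}\ge e^{-2k}$. Since $8e^2<60$, the claim follows. ∎

### B.5 Proofs of corollaries

#### B.5.1 Corollary 1

*Proof.* On each bounded set, the gradients of the $f^z_t$ are bounded uniformly over the data and over $z\in[0,1]$. By induction on $t$, one ball $\Omega$ contains all $\theta^z_t$ with $t\le T$. Cauchy's estimates give (A1) for some $\rho>0$, whether $s$ is the test loss, the training loss or their difference.

Since $(1-1/(2T))^T\ge1/2$, assumption (A2) holds with $\mu=1/(2\eta T)$ and $A=2(1+\eta L)^T$. So $\chi$ is finite. Theorem 1 applies once $\log\log d\ge8\chi$, with $\gamma=1/(2\log d)$.

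For fixed $T$, one choice of $\Omega,\rho,L,\sigma$ serves all $\eta\le1$. As $\eta\to0$, we then have $\kappa\to1$ and $\nu\to0$. So eventually $\chi<1/4$. ∎

#### B.5.2 Corollary 2

*Proof.* Lemma 3 gives the first claim. For the second, fix $z\in[0,1]$. Every update is a $(1-\eta\mu)$-contraction of the compact ball $\Omega$.

With full batches, one map is iterated for each training set, so $\theta^z_T$ converges. With one pass, the maps are i.i.d. Composing them in reverse order preserves the law of $\theta^z_T$ and gives a Cauchy sequence, as in Diaconis and Freedman [1999].

In both cases $F(z)$ converges on $[0,1]$ as $T\to\infty$. These functions are uniformly bounded on $U_{1/(4\chi)}$. By Vitali's theorem they converge locally uniformly there, so their Taylor coefficients converge. Each error bound involves finitely many coefficients and therefore passes to the limit. ∎

#### B.5.3 Corollary 3

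*Proof.* We show that $F$ is continuous at $z=1$ uniformly in $T$, and then sum the series at a nearby point where the samples are strongly convex. Constants depend only on $\mu,L,\rho,G$.

For $z\in[0,1]$, the function $f_t^z$ is convex and $L$-smooth, and its mean is $\mu$-strongly convex. Write $g=\nabla f^z_t(\theta)-\nabla f^z_t(\theta')$. Convexity and smoothness give the co-coercivity inequality $|g|^2\le L\langle g,\theta-\theta'\rangle$. Since $\eta\le1/L$,
$$\mathbb E\,|\theta-\theta'-\eta g|^2\le(1-\eta\mu)|\theta-\theta'|^2 .$$
Batches are fresh, so each update contracts $L^2$ distances by a factor of at most $1-\eta\mu/2$. It moves $\theta_0$ by at most $\eta G$. Hence $\|\theta^z_t-\theta_0\|_{L^2}\le2G/\mu$.

For $0<a<1$, the updates at $z=1$ and $z=1-a$ differ at $\theta$ by at most $\eta a(G+2L|\theta-\theta_0|)$. Therefore
$$\|\theta^1_T-\theta^{1-a}_T\|_{L^2}\le(2a/\mu)(G+4LG/\mu).$$
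Since $|\nabla l(\theta)|\le G+L|\theta-\theta_0|$, the Cauchy–Schwarz inequality gives $|F(1)-F(1-a)|=O(a)$.

The losses $aQ+(1-a)l_x$ are $a\mu$-strongly convex and have the same frozen reference $Q$. Apply Lemma 3 to them with radius $G/(a\mu)$. This gives $\chi\le C_0a^{-3}$, and the observable $l$ satisfies (A1) with $M=O(a^{-2})$. Their interpolation function is $F((1-a)z)$, whose coefficients are $(1-a)^jF_j$.

For large $d$, choose
$$\alpha=2/\log d,\qquad a=(16C_0/\log d)^{1/3},\qquad\omega'_{d,j}=(1-a)^j\omega_{d,j}.$$
Then $8\chi\alpha\le1$. By Theorem 1, the weighted sum is within $O(a^{-2}\sqrt d\,e^{-\sqrt d/2})$ of $F(1-a)$. Its total error is thus $O(a)$. ∎

#### B.5.4 Corollary 4

*Proof.* All three schedules have collision rate $\varepsilon=\eta\mu/B+1/N$. Take $q=l$ and $k=2$ in Theorem 3. By Lemma 4, $F_1=0$ and $F_j=O(\varepsilon^2)$ for $3\le j\le2D$. Hence $\mathcal X=F_2+O(\varepsilon^2)$ in each case.

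An embedded tree of order two contributes only when its two marked nodes read the same index. So $F_2$ is a linear function, with coefficients independent of the schedule and batch size, of the overlaps
$$o_{u,v}=B^{-2}\sum_{i,i'}\mathbb P\big(n(u,i)=n(v,i')\big).$$
These equal $1/N$ for full batches and $\mathbf 1_{u=v}/B$ for one pass. With replacement, they equal $1/N+(1-1/N)\mathbf 1_{u=v}/B$. Thus
$$F_2^{\rm replacement}=F_2^{\rm full\ batch}+(1-1/N)\,F_2^{\rm one\ pass}.$$
Lemma 4 gives $F_2^{\rm one\ pass}/N=O(\varepsilon^2)$, which completes the proof. ∎

### B.6 Future topics

Theorem 2's rate per derivative does not depend on the condition number, but our bound on the number of edges does.

**Question 1.** *At fixed $R/\rho$, do weighted diagrams with $\operatorname{poly}(L/\mu)\log(1/\delta)$ edges suffice for error $M\delta$ in every dimension?*

We have no matching lower bound for Corollary 3.

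**Question 2.** *What is the best time-uniform rate of summation for one-pass SGD with convex samples, and does uniform summability survive when the samples are slightly nonconvex?*
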